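# Minmax regret solutions for minimax optimization problems with dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averbakh showed that $m$ scenarios determine the worst-case regret in a minimax problem whose $m$ weights vary independently in intervals. We extend this reduction to dependent weights. First, we characterize the compact scenario sets for which his formula remains valid; they include all tropically convex sets. Second, suppose that the scenario set is convex and becomes closed under componentwise minima once $d$ parameters are fixed, and that the weighted functions take $N$ known positive values in total. Then $O(N^{d+2}\log N)$ calls to a deterministic solver give an exact solution. For bottleneck problems and fixed $d$, the optimal number of calls is $\Theta(m^{d+2})$. Third, for every compact convex scenario set and every minimax problem, polynomially many calls approximate the absolute regret within a factor $O(m/\log m)$, up to an arbitrarily small additive tolerance. No better order is possible with polynomially many calls.

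*Keywords:* Minmax regret optimization; Dependent weights; Bottleneck problems; Approximation algorithms; Oracle complexity

## 1. Introduction

Many problems in network design, location and scheduling ask for a solution that minimizes the largest of $m$ weighted quantities. When the weights are uncertain, the minmax regret criterion selects a solution whose worst loss against the optimum in hindsight is smallest; see [1,15] for background. The weights often stand for priorities or demands, and what is known about them is then relational. One customer outranks another, neighbouring demands are close, or all demands follow a few common factors. Independent intervals cannot express this information.

The general result for minimax objectives is due to Averbakh [3]. For independent intervals, he proved that only $m$ scenarios matter, the $i$th having weight $i$ at its upper bound and all other weights at their lower bounds. Volgenant and Duin [19] accelerated the resulting algorithms for particular problems, and Brauner et al. [6] treated scheduling with more general uncertain costs. These papers keep the parameters independent. In [4], the intervals are induced by the chosen solution. Dependence has been handled for explicit lists of scenarios [1], and by Puerto et al. [18] for single-facility ordered median problems, with parameters in a region with finitely many extreme points or in a box with order constraints. We know of no reduction for general minimax problems that allows general dependence.

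The tools available for linear objectives do not supply one. These include the midpoint and symmetry point approximations [7,13], and the reduction to vertices, recently proved for all objectives affine in the scenario [5]. For example, take the weights $(3,\,1+2t,\,3-2t)$, $t\in[0,1]$, and let the feasible solutions of a bottleneck problem be $\{1\}$ and $\{2,3\}$. The first solution has regret $0$ at both vertices and regret $1$ at $t=1/2$.

We obtain three reductions, each with a statement showing its limits.

- Theorem 1 identifies exactly the compact scenario sets for which Averbakh's formula holds for all minimax problems. Intervals combined with rankings, ratio bounds and upper budgets are among them.
- Theorem 2 gives an exact reduction for functions with finitely many known values and convex scenario sets that are closed under minima after fixing $d$ parameters. For bottleneck problems and fixed $d$, its number of calls is optimal up to a constant factor (Theorem 4(a)). Repeated use of any closed constraint that is not closed under minima makes the bottleneck path problem NP-hard (Theorem 5).
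- Theorem 3 covers all minimax problems and all compact convex scenario sets. With polynomially many calls, it approximates the absolute regret within $O(m/\log m)$, up to an additive tolerance. This holds although it is coNP-hard to decide whether the optimal regret is zero. The order of the factor is optimal for algorithms that rely on solver calls (Theorem 4(b)).

Several ingredients are borrowed. The proof of Theorem 1 adapts the argument of [3]. Sets closed under minima were studied by Cottle and Veinott [8] and, in constraint satisfaction, by Jeavons and Cooper [11]. For tropical convexity see [9]. The use of Helly's theorem with lexicographic minima is standard [2,17]. Lemma 1 starts from proportionally fair points [14], and Theorem 5 uses the forbidden pairs idea of [10].

Section 2 states the reductions. Section 3 treats bottleneck problems and contains the lower bounds. Sections 4 and 5 give consequences for location and scheduling. The longer proofs are collected in the appendix.

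## 2. Notation and general framework

Write $[1:m]=\{1,\dots,m\}$. Vector inequalities are componentwise, and $u\wedge v$ is the componentwise minimum.

A *minimax problem* consists of a set $A$ of feasible solutions and a map $f=(f_1,\dots,f_m):A\to\mathbb R^m_{\ge0}$. Either $A$ is finite, or it is a compact metric space and $f$ is continuous. For $w\in\mathbb R^m_{>0}$ and $\beta\in\mathbb R^m_{\geq0}$, put
$$F(w,\beta)=\max_i w_i\beta_i,\qquad F(w,X)=F(w,f(X)).$$

**Problem OPT($w$).** Find $X\in A$ attaining $F^*(w)=\min_{X\in A}F(w,X)$.

A *call* solves this problem for a positive vector $w$ of our choice and returns a solution and the optimal value. A solution with $f(X)=0$ is optimal for all weights and is found by one call. We assume that there is none, so $F^*>0$. For $\beta>0$, one call with weights $1/\beta_i$ finds an $X$ with $f(X)\le\beta$ or shows that none exists: the optimal value is at most $1$ exactly in the first case.

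Let $U\subset\mathbb R^m_{>0}$ be a nonempty compact set of *scenarios*, and let $w_i^-$ and $w_i^+$ be the extreme values of $w_i$ on $U$. Put $r_1(x,y)=x-y$ and $r_2(x,y)=x/y-1$. The worst-case absolute ($k=1$) and relative ($k=2$) regrets are
$$Z_k(X)=\max_{w\in U}r_k\big(F(w,X),F^*(w)\big).$$

**Problem ROB-$k$.** Find $X\in A$ attaining $Z_k^*=\min_{X\in A}Z_k(X)$.

We speak of a *bottleneck problem* if each $f_i$ takes only the value $0$ and one known value $c_i>0$. The usual case is $c_i=1$, with $A$ a family of subsets of an $m$-element set.

A set is *min-closed* if it contains $u\wedge v$ whenever it contains $u$ and $v$. It is *tropically convex* if it also contains $u\wedge\lambda v$ for all $\lambda\ge1$. Both properties are preserved by intersections. A linear inequality $a\cdot w\ge b$ is *Horn* if $a$ has at most one positive component.

**Observation 1.**

(a) A nonempty compact min-closed set has a least element.

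(b) An inequality $w_j\ge b+\sum_{l\ne j}a_lw_l$ with all $a_l\ge0$ defines a min-closed set. This set is tropically convex if $b\geq0$.

(c) A constraint that remains satisfied when weights decrease defines a tropically convex set.

**Proof.** For (a), take the minimum of $m$ points, each minimizing one coordinate. In (b), $u\wedge v$ inherits its $j$th coordinate from $u$ or $v$, and the right-hand side does not increase. If $b\ge0$, then $\lambda v$ also satisfies the inequality. For (c), use $u\wedge\lambda v\le u$. □

In particular, all Horn inequalities define min-closed sets.

### 2.1. Scenario sets for which $m$ scenarios suffice

Call $S\in U$ *$i$-dominant* if
$$S_i\ge w_i\quad\text{and}\quad S\le (S_i/w_i)\,w\qquad\text{for all }w\in U.$$

**Theorem 1.**

(a) *If $U$ is tropically convex, then the least of the scenarios maximizing $w_i$ is $i$-dominant.*

(b) *Let $S^1,\dots,S^m\in U$. The two identities*
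$$Z_k(X)=\max_{i}\,r_k\big(S^i_if_i(X),\,F^*(S^i)\big),\qquad X\in A,\quad k=1,2,\tag{1}$$
*hold for every minimax problem if and only if each $S^i$ is $i$-dominant.*

For a product of intervals, (1) is Theorem 1 of [3]. By Observation 1, the intervals may be supplemented by any number of rankings $w_j\ge w_l$, ratio bounds $w_j\ge\alpha w_l$, and upper budgets $\sum_j a_jw_j\le b$ with $a\ge0$. One may also bound the number of weights that exceed their lower bounds.

**Corollary 1.** *Given $i$-dominant scenarios $S^i$, $i\in[1:m]$, Problem ROB-2 is solved by $m+1$ calls. After $m$ calls, each test "$Z_1^*\le\gamma$" with $\gamma\geq0$ takes one call.*

**Proof.** Compute all $F^*(S^i)$. Then use the weights $S^i_i/F^*(S^i)$ for the first claim, and $S^i_i/(F^*(S^i)+\gamma)$ for the second. □

### 2.2. An exact reduction for convex scenario sets

A *$d$-representation* of $U$ is a compact convex set $W\subset\mathbb R^d\times\mathbb R^m_{>0}$ that projects onto $U$ and whose sections $\{w:(z,w)\in W\}$ are all min-closed.

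A polytope given by Horn inequalities has a $0$-representation. This covers constraints such as $|w_j-w_l|\le b$, which need not be tropically convex. A factor model, in which each $w_j$ varies in an interval whose endpoints are affine in $d$ common factors from a compact convex set, has a $d$-representation. Every compact convex $U$ has an $(m-1)$-representation, with $z=(w_1,\dots,w_{m-1})$.

**Theorem 2.** *Let $W$ be a $d$-representation of $U$ and let $k\in\{1,2\}$. Suppose that the positive values of each $f_i$ lie in a given nonempty finite list $V_i\subset\mathbb R_{>0}$, and put $N=\sum_i|V_i|$.*

(a) *There is a set of at most $N^{d+3}$ scenarios, depending only on $W$, $k$ and the lists, on which $Z_k(X)$ is attained for every $X\in A$.*

(b) *Problem ROB-$k$ can be solved exactly with at most $(2N^{d+2}+1)\lceil\log_2(N+2)\rceil$ calls. For bottleneck problems, $2m^{d+2}+1$ calls suffice.*

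(c) *If $d$ is fixed, the lists are rational, and $W$ is given by rational linear inequalities, then the remaining work in (b) takes polynomial time.*

### 2.3. An approximate reduction for all convex scenario sets

Now let $U$ be any compact convex set, and place no restriction on the values of $f$. Put $\kappa=\max_iw_i^+/w_i^-$ and $Z_0^*=F^*(w^+)$.

**Theorem 3.** *Let $s\geq 1$ be a power of two with $s^2\le m$, and let $\delta>0$. Algorithm 1 below returns $X\in A$ with*
$$Z_1(X)\le\max\Big\{\frac{65m}{s}\,Z_1^*,\ \delta\Big\}$$
*after*
$$O\big(2^{8s}m^3\log(2m\kappa)\log(2+mZ_0^*/\delta)\big)$$
*calls. Its other work consists of arithmetic and of linear optimization over $U$ intersected with half-spaces.*

The algorithm maintains a vector $\beta>0$ of upper bounds on $f$ and tests it on a small set of scenarios, supplied by the next lemma. Put $K=16m/s$.

**Lemma 1.** *Let $h_1,\dots,h_m$ be linear functions that are nonnegative on a nonempty compact convex set $P$. There is a set $\Omega\subset P$ with $|\Omega|\le2^{8s}$ such that every $w\in P$ has an $\omega\in\Omega$ with $h_j(w)\le Kh_j(\omega)$ for all $j$. It can be found by $2^{8s}m^{O(1)}$ linear optimizations over $P$.*

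For each $i$, consider the convex set $U_i(\beta)=\{w\in U:w_i\beta_i=F(w,\beta)\}$. If it is nonempty, apply Lemma 1 to it with
$$h_i(w)=w_i\beta_i,\qquad h_j(w)=w_i\beta_i-w_j\beta_j\quad(j\ne i).$$
Let $\Omega(\beta)$ be the union of the sets obtained, and define
$$G(\beta)=\max_{\omega\in\Omega(\beta)}\big(F(\omega,\beta)-F^*(\omega)\big).$$
Computing $G(\beta)$ takes at most $m2^{8s}$ calls.

**Lemma 2.** *If $Y\in A$ and $f(Y)\le\beta$, then $F(w,\beta)\le F(w,Y)+K\,G(\beta)$ for all $w\in U$.*

**Proof.** Choose $i$ with $w\in U_i(\beta)$, and put $\theta_j=f_j(Y)/\beta_j\in[0,1]$. On $U_i(\beta)$,
$$F(\cdot,\beta)-F(\cdot,Y)=\min\Big\{(1-\theta_i)h_i,\ \min_{j\ne i}\big[(1-\theta_j)h_i+\theta_jh_j\big]\Big\}.$$
All coefficients are nonnegative. Hence, for the point $\omega$ that Lemma 1 assigns to $w$,
$$F(w,\beta)-F(w,Y)\le K\big(F(\omega,\beta)-F(\omega,Y)\big)\le K\,G(\beta).\qquad\square$$

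The lemma applies in particular to an unknown optimal solution of Problem ROB-1, as long as $\beta$ has not cut it off. The algorithm therefore never has to evaluate $Z_1$.

**Algorithm 1.**

*Begin*

*Step 1.* Let $X$ solve Problem OPT($w^+$). Set $\gamma=Z_0^*$ and $\beta_j=2\gamma/w_j^+$ for all $j$.

*Step 2.* If $(2K+1)\gamma\le\delta$, return $X$. Otherwise halve $\gamma$.

*Step 3.* If $G(\beta)\le2\gamma$, go to Step 2. Otherwise take $\omega\in\Omega(\beta)$ attaining $G(\beta)$ and $i$ with $\omega_i\beta_i=F(\omega,\beta)$. Replace $\beta_i$ by the least multiple of $\gamma/(2w_i^+)$ that is at least $(F^*(\omega)+\gamma)/\omega_i$.

*Step 4.* If no $Y\in A$ has $f(Y)\le\beta$, return $X$. Otherwise replace $X$ by such a $Y$ and go to Step 3.

*End*

**Corollary 2.** *Suppose that $U$ is given by rational linear inequalities, that Problem OPT($w$) is polynomially solvable, and that all values $f_i(X)$ are rationals whose length is bounded by a given polynomial in the input size. Then Problem ROB-1 has a polynomial $O(m/\log m)$-approximation algorithm, with no additive term.*

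**Proof.** Take $s=\Theta(\log m)$. The rounding in Step 3 keeps the length of $\beta$ polynomial, and so all linear programs have polynomial size. For suitable $i$ and $Y$, the number $Z_1(X)$ is the value of the linear program
$$\max\{w_if_i(X)-y:\ w\in U,\ y\ge w_jf_j(Y)\text{ for all }j\}.$$
Thus it is either zero or at least $2^{-L}$, for a known polynomially bounded $L$. Take $\delta<2^{-L}$. □

## 3. Robust bottleneck combinatorial optimization problems

Theorem 2 and Corollary 2 apply to every polynomially solvable bottleneck problem, including the spanning tree, path and assignment problems. We now show that bottleneck problems already mark the limits of both reductions.

In the next theorem, an algorithm knows $U$ and has unlimited computing time, but learns about $A$ only through calls. It may be randomized, with success probability at least $2/3$.

**Theorem 4.**

(a) *Let $d\ge0$, $n\ge2$, $k\in\{1,2\}$ and $m=(d+2)n+1$. There is a polytope $U$ with a $d$-representation such that any algorithm solving Problem ROB-$k$ for all bottleneck problems makes at least $n^{d+2}/3$ calls in expectation on one of them.*

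(b) *Let $m$ be even, let $s\in[1:m/2]$ and $\varepsilon>0$, and let*
$$U=\Big\{(1+\varepsilon)\mathbf 1-x:\ x\in[0,1]^m,\ \sum_jx_j\le s\Big\}.$$
*Any algorithm that guarantees $Z_1(X)\le\max\{\frac m{2s}Z_1^*,\frac12\}$ for all bottleneck problems makes at least $\frac23\,2^s-1$ calls in the worst case. If $s\le m/4$, the same bound holds for the guarantee $Z_2(X)\le Z_2^*/\varepsilon$.*

Thus the order $m^{d+2}$ in Theorem 2 is optimal for each fixed $d$. In the range of Theorem 3, a factor of order $m/s$ costs $2^{\Theta(s)}$ calls, up to polynomial terms. In particular, polynomially many calls cannot give a factor $o(m/\log m)$. Theorem 3 has no analogue for relative regret: even the factor $2^m$ needs $2^{\Omega(m)}$ calls.

For explicitly given instances, min-closedness is again the dividing line.

**Theorem 5.** *Fix a relatively closed set $R\subset\mathbb R^q_{>0}$ that is not min-closed, and let $k\in\{1,2\}$. Consider the bottleneck path problem on acyclic networks with arc lengths $c_e$. Let $U$ be given by rational intervals and by the requirement that specified disjoint $q$-tuples of weights lie in $R$. Then Problem ROB-$k$ is NP-hard, and it is coNP-hard to decide whether $Z_k^*=0$.*

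**Corollary 3.** *Fix a family of rational linear inequalities, none of which holds for all positive vectors. Let scenario sets be given by rational intervals and any number of these inequalities, applied to tuples of weights. If all the inequalities are Horn, then Problems ROB-1 and ROB-2 are polynomially solvable for every polynomially solvable bottleneck problem. Otherwise both are NP-hard for the bottleneck path problem.*

**Proof.** The first claim is Theorem 2 with $d=0$. Suppose that $a\cdot w\ge b$ has two positive coefficients, and take a positive vector violating it. Raising either of the two coordinates far enough repairs the violation, and the minimum of the two repaired vectors is the original one. So Theorem 5 applies. □

## 4. Minmax regret minimax multifacility location problems

In the weighted $p$-center problem on a network with $n>p$ nodes, $f_i(X)$ is the distance from node $i$ to the nearest of the $p$ facilities in $X$. On trees the problem is polynomially solvable, whether facilities are confined to nodes or not [12].

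If facilities are confined to nodes, then $N\le n^2$. Theorem 2 therefore solves both regret problems on trees in polynomial time for every rational polyhedral $d$-representation with fixed $d$. For example, the demands may follow $d$ common factors while also satisfying rankings and bounds on the differences between neighbouring nodes.

If facilities may lie anywhere on the network, Corollary 1 applies to all compact tropically convex scenario sets and Theorem 3 to all compact convex ones. The same holds for the multicenter problem with mutual communication considered in [3].

## 5. Minmax regret maximum weighted tardiness scheduling problems

Let $A$ be the set of precedence-feasible orders of $m$ jobs on one machine, and let $f_i(X)$ be the tardiness of job $i$. Lawler's algorithm [16] minimizes the maximum of arbitrary nondecreasing functions of the completion times in $O(m^2)$ time.

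Once dominant scenarios are known, (1) therefore solves both regret problems in $O(m^3)$ time. Suppose next that the processing times $p_j$ and the due dates are nonnegative integers, with $p_j\geq1$. Then $N\le m\sum_jp_j$, so Theorem 2 gives pseudopolynomial exact algorithms for rational polyhedral $d$-representations with fixed $d$. Corollary 2 gives a polynomial $O(m/\log m)$-approximation of the absolute regret for every polytope of weights given by rational inequalities.

## Appendix

**Proof of Theorem 1.** (a) The scenarios maximizing $w_i$ form a compact min-closed set; let $S$ be its least element. For $w\in U$, put $\lambda=S_i/w_i\ge1$. The scenario $S\wedge\lambda w$ also has $i$th coordinate $S_i$. Hence $S\le\lambda w$.

(b) The right-hand side of (1) never exceeds $Z_k(X)$. Suppose that each $S^i$ is $i$-dominant. Let $w$ attain $Z_k(X)$, choose $i$ with $w_if_i(X)=F(w,X)$, and put $\lambda=S_i^i/w_i\ge1$. Then $F^*(S^i)\le\lambda F^*(w)$, so the $i$th term of (1) is at least $r_k(\lambda F(w,X),\lambda F^*(w))$. This equals $\lambda Z_1(X)\ge Z_1(X)$ for $k=1$, and $Z_2(X)$ for $k=2$.

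Conversely, suppose that (1) always holds. Fix $w\in U$, an index $i$, and $c\in(0,1)$. Let $A=\{X,Y\}$, where $f_i(X)=1/w_i$, $f_j(X)=0$ for $j\ne i$, and $f_j(Y)=c/w_j$ for all $j$. Scenario $w$ shows that $Z_1(X)\ge1-c$.

Put $a=S_i^i/w_i$ and $b=\max_jS^i_j/w_j$. For $k=1$, the $i$th term of (1) is $a-\min\{a,cb\}$, and the other terms are negative. Hence $a-cb\ge1-c$. Letting $c\to0$ and $c\to1$ gives $a\ge1$ and $a\ge b$, which is $i$-dominance. □

**Proof of Theorem 2.** We use the following consequence of Helly's theorem.

(H) *Let a nonempty finite family of convex sets in $\mathbb R^n$ have a common point, and let a convex set $L$ miss their intersection. Then $L$ misses the intersection of a nonempty subfamily of at most $n$ of them.*

Indeed, Helly's theorem gives at most $n+1$ sets with empty intersection, and $L$ must be one of them.

*Step 1: items.* An *item* is a pair $a=(i,v)$ with $v\in V_i$. Put $\ell_a(w)=vw_i$ and $E(X)=\{(i,f_i(X)):f_i(X)>0\}$. Write $r=r_k$. Then
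$$Z_k(X)=\max_{a\in E(X)}\rho_a,\qquad\text{where}\quad\rho_a=\max_{w\in U}r(\ell_a(w),F^*(w)).\tag{2}$$
Fix $a=(i,v)$. For a nonempty set $T$ of items, let
$$g(T)=\max_{w\in U}\min_{b\in T}r(\ell_a(w),\ell_b(w)).$$
Since $r$ decreases in its second argument, $\rho_a=\max_{Y\in A}g(E(Y))$.

Let $D=\{(z,w_i):(z,w)\in W\}\subset\mathbb R^{d+1}$. For $p=(z,t)\in D$, let $\sigma(p)$ be the least element of $\{w:(z,w)\in W,\ w_i=t\}$. Put $\varphi_b(p)=r(vt,\ell_b(\sigma(p)))$. Replacing $w$ by $\sigma(z,w_i)$ preserves $\ell_a$ and increases no $\ell_b$. Therefore
$$g(T)=\max_{p\in D}\min_{b\in T}\varphi_b(p).$$
For the same reason, $C_T(\gamma)=\{p\in D:\varphi_b(p)\ge\gamma\text{ for all }b\in T\}$ is the projection of
$$\{(z,w)\in W:\ r(\ell_a(w),\ell_b(w))\ge\gamma\text{ for all }b\in T\}.\tag{3}$$
The inequalities in (3) are equivalent to linear ones, so $C_T(\gamma)$ is compact and convex. It is nonempty exactly when $g(T)\ge\gamma$. In that case, let $p(T,\gamma)$ be its lexicographically least point.

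*Step 2: small subsets.* We claim the following for nonempty $T$.

(i) If $g(T)\ge\gamma$, then $p(T,\gamma)=p(B,\gamma)$ for some $B\subset T$ with $1\le|B|\le d+1$.

(ii) There is $B\subset T$ with $1\le|B|\le d+2$ such that $g(B)=g(T)$ and $p(B,g(B))=p(T,g(T))$.

For (i), apply (H) to the sets $C_{\{b\}}(\gamma)$, $b\in T$, and the convex set of points lexicographically smaller than $p(T,\gamma)$.

For (ii), put $\gamma=g(T)$ and $p=p(T,\gamma)$. The sets
$$K_b=\{(q,y):q\in D,\ y\ge\ell_b(\sigma(q))\}\subset\mathbb R^{d+2}$$
have a common point. They are convex, being projections of $\{(z,w,y):(z,w)\in W,\ y\ge\ell_b(w)\}$. For $q=(z,t)$, define the affine function
$$\psi(q,y)=\begin{cases}vt-y-\gamma,&k=1,\\ vt-(1+\gamma)y,&k=2.\end{cases}$$
When $y>0$, it has the sign of $r(vt,y)-\gamma$. Let $L$ be the convex set of all $(q,y)$ such that $y>0$ and $(\psi(q,y),\,p-q)$ is lexicographically positive.

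For nonempty $B$, the set $L$ misses $\bigcap_{b\in B}K_b$ exactly when $\min_{b\in B}\varphi_b(q)\le\gamma$ for all $q\in D$, with equality only if $q$ is not lexicographically smaller than $p$. This holds for $B=T$. By (H), it holds for some $B\subset T$ with $1\le|B|\le d+2$. Since $p\in C_B(\gamma)$, claim (ii) follows.

Now choose $Y$ with $\rho_a=g(E(Y))$ and apply (ii) to $T=E(Y)$. The scenario $S=\sigma(p(B,g(B)))$ satisfies
$$r(\ell_a(S),F^*(S))\ge r(\ell_a(S),F(S,Y))\geq\rho_a.$$
There are at most $N\cdot N^{d+2}$ pairs $(a,B)$, so (2) gives part (a).

*Step 3: chain queries.* Call a set $T$ of items *feasible* if it contains some $E(Y)$. Call it *closed* if it contains $(j,v')$ whenever it contains $(j,v)$ and $v'\in V_j$, $v'<v$. One call tests whether a closed set is feasible. Indeed, $E(Y)\subset T$ is equivalent to $f(Y)\le\beta$, where $\beta_j$ is the largest $v$ with $(j,v)\in T$, or $\frac12\min V_j$ if there is none.

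A *chain query* finds the smallest feasible member of a chain of closed sets, together with a solution, or reports that there is none. Binary search answers it with $\lceil\log_2(N+2)\rceil$ calls. For a bottleneck problem and a chain $T_1\subset\dots\subset T_q$, one call suffices. Give index $j$ the weight $t_j/c_j$, where $t_j$ is the first $t$ with $(j,c_j)\in T_t$, or $q+1$ if there is none.

*Step 4: computing $\rho_a$ with $2N^{d+1}$ chain queries.* Let $\gamma_1<\gamma_2<\cdots$ be the distinct values $g(B)$ with $1\le|B|\le d+2$. By (ii), $\rho_a=\gamma_{l^*}$ for some $l^*$. Let *level* $l$ consist of the closed sets
$$\{b:\varphi_b(p(B,\gamma_l))\ge\gamma_l\},\qquad1\le|B|\le d+1,\quad g(B)\ge\gamma_l.$$
A level has at most $N^{d+1}$ members. Each member $T$ satisfies $g(T)\ge\gamma_l$. By (i), every nonempty $T$ with $g(T)\ge\gamma_l$ lies in a member of level $l$.

This has two consequences. First, level $l$ has a feasible member exactly when $l\le l^*$. Second, each member of a level $l>1$ lies in a member of level $l-1$, which we choose as its parent. We obtain a forest.

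Repeatedly choose a remaining node of the highest level, and make a chain query on it and its ancestors. If the node is feasible, stop. Otherwise delete the infeasible nodes of this chain and all their descendants.

No feasible node is ever deleted. So the chosen node always has level at least $l^*$, and the procedure stops at level $l^*$. Each unsuccessful query deletes a node of level $l^*$ or $l^*+1$, and some node of level $l^*$ survives. Hence there are at most $2N^{d+1}$ queries.

Do this for all $N$ items. Since $\rho_{(i,v)}$ increases with $v$, the sets $\{a:\rho_a\le\gamma\}$ form a chain of closed sets. By (2), one more chain query solves Problem ROB-$k$. This proves (b).

For (c), each $g(B)$ is the value of a linear or linear-fractional program. Each $p(B,\gamma)$ is found by $d+1$ linear programs over (3), and each $\sigma(p)$ by minimizing $\sum_jw_j$. For fixed $d$, polynomially many such programs are needed. □

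**Proof of Lemma 1.** We first find, for any index set $J$, a point $\omega_J\in P$ such that
$$\sum_{j\in J}\frac{h_j(w)}{h_j(\omega_J)}\le2|J|\qquad\text{for all }w\in P.\tag{4}$$
Here functions that vanish identically on $P$ are omitted from the sum. Let $\nu$ functions remain; if $\nu=0$, any point will do.

Start with the average $\omega$ of their $\nu$ maximizers. The product of the $h_j(\omega)$ is then at least $\nu^{-\nu}$ times its maximum over $P$. Maximize $\sum_jh_j(w)/h_j(\omega)$ over $w\in P$. If the maximum exceeds $2\nu$, replace $\omega$ by $(\omega+\theta w)/(1+\theta)$, where $\theta=1/(2\nu)$. This multiplies the product by at least
$$\frac{1+\theta\sum_jh_j(w)/h_j(\omega)}{(1+\theta)^\nu}>\frac2{\sqrt e}>1.2.$$
Hence (4) is reached after $O(\nu\log2\nu)$ steps.

Add zero functions so that there are $n$ functions, where $n$ is a power of two and $2m\le n<4m$. Write $s=2^q$. For $t=0,\dots,q$, put
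$$s_t=s/2^t,\qquad K_t=2n/(2^ts).$$
Consider all sequences $J_0=[1:n],J_1,\dots,J_q$ in which $J_t$ is split, by a fixed rule, into $4s_t$ equal blocks, and $J_{t+1}$ is a union of $s_t$ of them. Then $|J_t|=n/4^t$, so $K_ts_t=2|J_t|$. The splits are possible because $n\ge2s^2$. There are at most $\prod_t2^{4s_t}\le2^{8s}$ sequences. For each, put into $\Omega$ the point
$$\omega=\frac1{K'}\sum_tK_t\,\omega_{J_t},\qquad K'=\sum_tK_t<\frac{4n}s<K.$$

Given $w\in P$, call $j\in J_t$ *bad at stage $t$* if $h_j(w)>K_th_j(\omega_{J_t})$. By (4), fewer than $s_t$ indices are bad. So we can choose the sequence in such a way that $J_{t+1}$ contains all indices that are bad at stage $t$. At stage $q$ no index is bad, since $s_q=1$. Thus every $j$ satisfies, for some $t$,
$$h_j(w)\le K_th_j(\omega_{J_t})\le K'h_j(\omega).\qquad\square$$

**Proof of Theorem 3.** An update in Step 3 starts from $\omega_i\beta_i>F^*(\omega)+2\gamma$. Allowing for the rounding, it decreases $\beta_i$ by more than $\gamma/(2\omega_i)$. In particular, $\beta$ never increases.

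Whenever Step 2 or Step 3 is entered, $f(X)\le\beta$. Whenever Step 2 is entered, $G(\beta)\le2\gamma$. The latter holds initially because $F(w,\beta)\le2\gamma$ on $U$.

*Number of calls.* Fix a value of $\gamma$ used in Step 3, and let $\beta^0$ be the value of $\beta$ when this $\gamma$ is first used. Then $G(\beta^0)\le4\gamma$. Just before an update of coordinate $i$, Lemma 2 applied to $\beta^0$ and the current $X$ gives
$$\omega_i\beta_i^0\le F(\omega,\beta^0)\le F(\omega,X)+4K\gamma\le\omega_i\beta_i+4K\gamma.$$
So $\Delta_i=\beta_i^0-\beta_i$ is at most $4K\gamma/\omega_i$, while the update adds more than $\gamma/(2\omega_i)$ to it. Each update therefore multiplies $\Delta_i$ by at least $1+1/(8K)$.

After the first update, $\Delta_i>\gamma/(2w_i^+)$. Before every update, $\Delta_i\le4K\gamma/w_i^-$. Hence each coordinate is updated $O(K\log(K\kappa))$ times for this $\gamma$. Each pass through Steps 3 and 4 makes at most $m2^{8s}+1$ calls, and $\gamma$ takes $O(\log(2+mZ_0^*/\delta))$ values. The stated bound follows.

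*Quality.* Let $X^*$ solve Problem ROB-1. Initially $Z_1^*\le\gamma$ and $F^*(w)\le\gamma$ on $U$. Hence $F(w,X^*)\le2\gamma$ on $U$, which gives $f(X^*)\le\beta$. As long as $\gamma\ge Z_1^*$, the updates preserve this inequality, because
$$\omega_if_i(X^*)\le F^*(\omega)+Z_1^*\le F^*(\omega)+\gamma.$$
During that time, the algorithm cannot stop in Step 4.

Let $\hat\gamma$ be the last value of $\gamma$ that is at least $Z_1^*$. Then Step 2 is entered with $\gamma=\hat\gamma$ and a vector $\hat\beta\ge f(X^*)$ satisfying $G(\hat\beta)\le2\hat\gamma$. The returned solution has $f(X)\le\hat\beta$. By Lemma 2,
$$F(w,X)\le F(w,\hat\beta)\le F(w,X^*)+2K\hat\gamma\qquad(w\in U),$$
so $Z_1(X)\le Z_1^*+2K\hat\gamma$.

If the algorithm stops at this visit to Step 2, then $Z_1(X)\le(2K+1)\hat\gamma\le\delta$. Otherwise $\hat\gamma<2Z_1^*$, and $Z_1(X)\le(4K+1)Z_1^*\le(65m/s)Z_1^*$. □

**Proof of Theorem 4.** In both parts all $c_i=1$, and $A$ is a known family $A_0$, possibly enlarged by one hidden set. The solver returns an optimal member of $A_0$, chosen by a fixed rule, unless the hidden set is strictly better. In that case we say that the call *exposes* the hidden set.

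(a) The elements are $x_i$ ($i\in[1:n]$), $y_{j,q}$ ($j\in[0:d]$, $q\in[1:n]$) and $c$. The same letters denote their weights. Put $\Delta=8n$ and $t_q=2\Delta+4q$. Let $\mu(y)=y+\Delta$ if $k=1$, and $\mu(y)=2y$ if $k=2$. Then $r_k(\mu(y),y)$ has the constant value $\gamma^*=r_k(2\Delta,\Delta)$. Put $\gamma'=r_k(2\Delta-1,\Delta)<\gamma^*$.

Define $W$ by
$$x_i\in[\Delta,\tfrac52\Delta],\quad y_{j,q}\in[\Delta,2\Delta],\quad c=2\Delta-1,\quad z\in[2\Delta,\tfrac52\Delta]^d,$$
and by the following inequalities, for all $i$, $q$ and $j\ge1$:
$$\mu(y_{0,q})\ge x_i+|x_i-t_q|,\qquad\mu(y_{j,q})\ge x_i+|z_j-t_q|.$$
The first is equivalent to $\mu(y_{0,q})\ge t_q$ and $\mu(y_{0,q})\ge2x_i-t_q$. Thus, for fixed $z$, all constraints are Horn. The value $y_{j,q}=2\Delta$ always satisfies them.

Let $A_0$ consist of $X=\{x_1,\dots,x_n\}$, the set $\{c\}$, and all pairs $\{y_{j,q},y_{j,q'}\}$ with $q\ne q'$. In any scenario, put $x=\max_ix_i$. Since $|t_q-t_{q'}|\geq4$, the cost $y$ of any pair satisfies $\mu(y)\ge x+2$. Therefore
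$$r_1(x,y)\le\Delta-2\quad(k=1),\qquad r_2(x,y)\le1-\frac4{x+2}<1-\frac1\Delta\quad(k=2).$$
In both cases $r_k(x,y)<\gamma'$. Also $r_k(x,2\Delta-1)<\gamma'$, because $x\le\frac52\Delta$ and $\Delta\geq16$. So $Z_k(X)<\gamma'$ for $A=A_0$. The scenario with all $x_i=\Delta$ and all $y_{j,q}=2\Delta$ gives every other solution a regret of at least $\gamma'$. Hence $X$ is the unique optimum for $A_0$.

For $\tau=(i,q_0,\dots,q_d)\in[1:n]^{d+2}$, let
$$Y_\tau=(X\setminus\{x_i\})\cup\{y_{0,q_0},\dots,y_{d,q_d}\},\qquad A_\tau=A_0\cup\{Y_\tau\}.$$
Set $z_j=t_{q_j}$, $x_i=t_{q_0}$ and $y_{j,q_j}=\mu^{-1}(t_{q_0})$. Set the other $x$-weights to $\Delta$ and the other $y$-weights to $2\Delta$. This point lies in $W$, and it shows that $Z_k(X)\ge\gamma^*$ for $A_\tau$. All weights are at least $\Delta$, so $Z_k(\{c\})\le\gamma'$. Hence $X$ is not optimal for $A_\tau$.

For $\tau\ne\tau'$, the union $Y_\tau\cup Y_{\tau'}$ contains a member of $A_0$. A given weight vector therefore exposes at most one $Y_\tau$. The algorithm returns $X$ with probability at least $2/3$ on $A_0$ and at most $1/3$ on $A_\tau$. The two runs agree until a vector exposing $Y_\tau$ is used. So the run on $A_0$ uses such a vector with probability at least $1/3$. Summing over $\tau$ proves (a).

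(b) Let $A_0$ consist of all sets of size $m/2+1$, and hide a set $\tau$ of size $s$. The scenario in which $x$ is the indicator vector of $\tau$ gives every member of $A_0$ absolute regret $1$ and relative regret $1/\varepsilon$.

In any scenario, every member of $A_0$ contains an element with $x_j\le\eta$, where $\eta=s/(m/2+1)$. Hence $Z_1(\tau)\le\eta<2s/m$. If $s\le m/4$, then also $Z_2(\tau)\le\eta/(1+\varepsilon-\eta)<1$. Either guarantee therefore forces the algorithm to return $\tau$.

Choose $\tau$ uniformly at random. A call can expose $\tau$ only if $\tau$ lies among its $m/2$ lightest elements, with ties broken by index. For a fixed weight vector, this has probability at most $\binom{m/2}{s}/\binom ms\le2^{-s}$.

Suppose that the algorithm makes at most $Q$ calls. Fix its random choices, and follow it for at most $Q$ calls with the answers for $A_0$. It can succeed only if one of these calls exposes $\tau$, or if this fixed run outputs $\tau$. Its success probability is thus at most $(Q+1)2^{-s}$, which proves (b). □

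**Proof of Theorem 5.** *A pair of conflicting arcs.* Take $u,v\in R$ with $l=u\wedge v\notin R$. Let $P=\{j:u_j<v_j\}$ and $Q=\{j:v_j<u_j\}$. For $I\subset P\cup Q$, let $\theta(I)$ be the componentwise maximum of $u$ and $v$, with the coordinates in $I$ lowered to those of $l$.

The box $[l,\theta(I)]$ misses $R$ for $I=P\cup Q$. It meets $R$ whenever $I\subset P$ or $I\subset Q$. Take an inclusion-minimal $I$ for which it misses $R$, and write $\theta=\theta(I)$. This set has at least two elements, say $1$ and $2$. By closedness, there are rational vectors $0<l'\le l$ and $\theta'$, with $\theta'_j>\theta_j$ for all $j$, such that $[l',\theta']$ also misses $R$.

Give the $j$th weight of a tuple the interval $[l'_j,\theta'_j]$ for $j>2$. For $j=1,2$, use $[l'_j,H]$, where $H$ is a rational exceeding all coordinates of $u$, $v$ and $\theta'$. Attach the first two weights to arcs of lengths $1/\theta'_1$ and $1/\theta'_2$, and the others to isolated arcs. The cost of an arc is its length times its weight.

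Choose a rational $\eta<1$ that is at least $\theta_1/\theta_1'$ and $\theta_2/\theta_2'$. In every scenario, at least one of the two arcs costs more than $1$. By the minimality of $I$, either one of them can be given cost at most $\eta$.

*The network.* Take a 3-SAT formula in which every variable occurs with both signs. Give each occurrence of a literal its own conflicting pair. Build a network $\mathcal G$ by joining in series one gadget for each clause and one for each variable:

- A clause gadget has one parallel arc for each of its literals, namely the first arc of the corresponding pair.
- A variable gadget has two parallel paths, one for each truth value. Each consists of the second arcs of the occurrences that this value makes false.

Some path through $\mathcal G$ uses at most one arc of every pair if and only if the formula is satisfiable. If it is satisfiable, some path costs at most $\eta$ in some scenario. If it is not, all paths cost more than $1$ in all scenarios.

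Add a source and three arcs of length $1$; the sink is the end of $\mathcal G$.

- Arc $e$ joins the source to the sink and has fixed weight $H_0$.
- Arc $g$ joins the source to the start of $\mathcal G$ and has weight in $[\eta,H_1]$.
- Arc $b$ is parallel to $\mathcal G$ and has fixed weight $1$.

*Zero regret.* Take $H_0=1$ and $H_1=2$. Every path through $g$ has positive worst-case regret. The path $e$ has zero worst-case regret exactly when the formula is unsatisfiable. This proves the second claim.

*Finding a solution.* Take $H_0=2$ and a rational $H_1$ with
$$r_k(2,1)<r_k(H_1,2)<r_k(2,\eta).$$
Every path through $g$ has worst-case regret at least $r_k(H_1,2)$. If the formula is unsatisfiable, then $Z_k(e)\le r_k(2,1)$, so $e$ is the unique optimum.

If the formula is satisfiable, then $Z_k(e)\ge r_k(2,\eta)$. The path $(g,b)$ has regret at most $r_k(H_1,2)$ when $w_g\ge1$, and at most $r_k(1,\eta)$ when $w_g<1$. Both are smaller than $r_k(2,\eta)$, so $e$ is not optimal. Thus any optimal solution reveals whether the formula is satisfiable. □

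## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Min–max and min–max regret versions of combinatorial optimization problems: a survey, European J. Oper. Res. 197 (2009) 427–438.

[2] N. Amenta, Helly-type theorems and generalized linear programming, Discrete Comput. Geom. 12 (1994) 241–261.

[3] I. Averbakh, Minmax regret solutions for minimax optimization problems with uncertainty, Oper. Res. Lett. 27 (2000) 57–65.

[4] I. Averbakh, Minmax regret bottleneck problems with solution-induced interval uncertainty structure, Discrete Optim. 7 (2010) 181–190.

[5] Y. Becker, P. Halffmann, A. Schöbel, Exact transformation of uncertainty sets for minmax regret robust optimization, arXiv:2612.05257, 2026.

[6] N. Brauner, G. Finke, Y. Shafransky, Lawler's minmax cost problem under uncertainty, J. Comb. Optim. 34 (2017) 31–46.

[7] E. Conde, On a constant factor approximation for minmax regret problems using a symmetry point scenario, European J. Oper. Res. 219 (2012) 452–457.

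[8] R.W. Cottle, A.F. Veinott, Polyhedral sets having a least element, Math. Programming 3 (1972) 238–249.

[9] M. Develin, B. Sturmfels, Tropical convexity, Doc. Math. 9 (2004) 1–27.

[10] H.N. Gabow, S.N. Maheshwari, L.J. Osterweil, On two problems in the generation of program test paths, IEEE Trans. Software Eng. 2 (1976) 227–231.

[11] P.G. Jeavons, M.C. Cooper, Tractable constraints on ordered domains, Artificial Intelligence 79 (1995) 327–339.

[12] O. Kariv, S.L. Hakimi, An algorithmic approach to network location problems. I: The p-centers, SIAM J. Appl. Math. 37 (1979) 513–538.

[13] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

[14] F. Kelly, Charging and rate control for elastic traffic, European Trans. Telecommun. 8 (1997) 33–37.

[15] P. Kouvelis, G. Yu, Robust Discrete Optimization and Its Applications, Kluwer, 1997.

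[16] E.L. Lawler, Optimal sequencing of a single machine subject to precedence constraints, Management Sci. 19 (1973) 544–546.

[17] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[18] J. Puerto, A.M. Rodríguez-Chía, A. Tamir, Minimax regret single-facility ordered median location problems on networks, INFORMS J. Comput. 21 (2009) 77–87.

[19] A. Volgenant, C.W. Duin, Improved polynomial algorithms for robust bottleneck problems with interval data, Comput. Oper. Res. 37 (2010) 909–915.
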